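\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{main}{Main result}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tc}{\tau_{\mathrm{cr}}}

\begin{document}
\title{The dynamical phase transition of the XX domain wall\\ from one differential equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the dynamical quantum phase transition that P\'erez-Garc\'ia, Santilli and Tierz found in the Loschmidt echo of $N$ adjacent flipped spins in the isotropic XY chain. Their derivation assumes that a complex saddle point dominates a matrix integral. We work instead with an exact differential equation in time, using elementary inequalities and averaging over a periodic orbit. There are four results. 1) On the infinite chain, the dynamical free energy converges along even $N$ at every rescaled time $\tau=t/N$. The limit is $C^2$, and its third derivative is discontinuous at $\tc\approx0.33137$, where it diverges from the right. 2) On a ring with $L/N\to\ell>1$, $\ell\ne2$, and $\min(N,L-N)$ even, the transition persists and occurs at $\min(1,\ell-1)\,\tc$. 3) For $\tau<\tc$ and $L\ge2N$, the finite size error is exponentially small in $L-N$. 4) On the infinite chain, the first zero of the echo for odd $N$ tends to $\tc$ after rescaling.
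\end{abstract}
\tableofcontents

\section{Introduction}
The probability that a quantum many body system returns to its initial state can become non-analytic in time as the system grows. This is called a \emph{dynamical quantum phase transition} (DQPT) \cite{Heyl}. Such transitions are hard to prove even for free fermions, because the return amplitude is an oscillatory integral whose size is decided by cancellations.

A basic example is a block of $N$ flipped spins in the isotropic XY (or XX) chain. Krapivsky, Luck and Mallick \cite{KLM} conjectured that the logarithm of its return probability scales as $N^2$ times a function of $t/N$. P\'erez-Garc\'ia, Santilli and Tierz \cite{PST} found a third order transition in this function and determined the critical time. Bezzaz et al.\ \cite{Bez} later found that the singularity contains a logarithm. Both works use a complex saddle point, and \cite{PST} states explicitly that convergence to the saddle point value is assumed.

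Here we prove the convergence along even $N$, together with the location and the order of the transition. The argument uses a classical Painlev\'e equation for the amplitude, which we rederive. In real time and for even $N$, that equation describes a real oscillator with slowly varying parameters, so there are no cancellations left to control.

\section{Main results}
Take a ring of $L$ qubits, with Hamiltonian and initial state
\[
H_{\mathrm{XY}}=-\sum_{j=0}^{L-1}\bigl(\sigma_j^-\sigma_{j+1}^++\sigma_j^+\sigma_{j+1}^-\bigr),
\qquad
|\psi_0\rangle=|\underbrace{\downarrow\dots\downarrow}_{N}\underbrace{\uparrow\dots\uparrow}_{L-N}\rangle .
\]
The Loschmidt amplitude and the dynamical free energy are
\[
\mG_{N,L}(t)=\langle\psi_0|e^{-itH_{\mathrm{XY}}}|\psi_0\rangle,\qquad
f_{N,L}(\tau)=-\frac1{2N^2}\ln|\mG_{N,L}(t)|^2,\qquad t=N\tau\ge0 .
\]
We write $\mG_N$ and $f_N$ for their limits as $L\to\infty$. The function
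\[
\eta(\tau)=\sqrt{1+4\tau^2}-\ln\frac{1+\sqrt{1+4\tau^2}}{2\tau}
\qquad\text{satisfies}\qquad \tau\eta'(\tau)=\sqrt{1+4\tau^2},
\]
and has one positive zero, $\tc\approx0.33137$. Put $\kappa=\sqrt{1+4\tc^2}$. The results are numbered as in \cite{PST}.

\begin{main}\label{m1}
As $N\to\infty$ through even values, $f_N$ converges locally uniformly on $[0,\infty)$ to a function $f$ with a third order transition at $\tc$. Precisely, $f$ is $C^2$, equals $\tau^2$ on $[0,\tc]$, and is real analytic on $(\tc,\infty)$. As $\delta\downarrow0$,
\begin{equation}\label{eq:sing}
f''(\tc+\delta)-2\sim-\frac{2\kappa^2}{\tc^2}\,\frac1{\ln(1/\delta)},\qquad
f'''(\tc+\delta)\sim-\frac{2\kappa^2}{\tc^2}\,\frac1{\delta\ln^2(1/\delta)} .
\end{equation}
\end{main}

\begin{main}\label{m2}
Let $N,L\to\infty$ with $\min(N,L-N)$ even and $L/N\to\ell\in(1,\infty)$, $\ell\neq2$. Put $m=\min(1,\ell-1)$. For some $\varepsilon>0$, $f_{N,L}(\tau)\to m^2f(\tau/m)$ uniformly on $[0,m\tc+\varepsilon]$. Thus there is a third order transition at $m\tc$.
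\end{main}

\begin{main}\label{m3}
For each $\tau<\tc$ there are $C,c>0$ such that, for all $N\geq1$ and $L\ge2N$,
\[
\left|\frac{\mG_{N,L}(N\tau)}{\mG_N(N\tau)}-1\right|\le Ce^{-c(L-N)} .
\]
Hence $f_{N,L}(\tau)-f_N(\tau)$ is exponentially small as $L-N\to\infty$ with $L\ge 2N$.
\end{main}

\subsection{Differences with the original statements}
Main result \ref{m1} contains the first main result of \cite{PST} in full: the second derivative of $f$ is continuous at $\tc$ and the third is not. The discontinuity is infinite, whereas the near-critical expansion in \cite{PST} gives a finite jump. The logarithm and the constant in \eqref{eq:sing} agree with the prediction \cite[Eq.~(10)]{Bez}, where this behaviour is called order $2+0$.

According to \cite{PST}, the transition is unchanged for all $\ell>1.2$. Main result \ref{m2} confirms this for $\ell>2$ and corrects it for $\ell<2$, where the transition comes earlier. We do not prove persistence for $\ell=2$, nor for $\ell<2$ with $L-N$ odd.

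\subsection{The case of odd $N$}
For even $N$ we shall see that $\mG_N(t)>0$ at all times. For odd $N$ the amplitude has zeros. The first one is the quantum speed limit, and we write it as $t=N\tau_N^{\mathrm{QSL}}$.

\begin{main}\label{m4}
As $N\to\infty$ through odd values, $f_N(\tau)\to\tau^2$ uniformly on $[0,\tc]$, and
\[
\tau_N^{\mathrm{QSL}}=\tc+\frac{\tc}{2\kappa}\frac{\ln N}{N}+O(1/N).
\]
In particular, both parities have the same critical time.
\end{main}

\section{Techniques and sketch of the proofs}
\subsection{Main result 1: The transition for even $N$}
We measure the deviation of $\mG_N$ from the Gaussian $e^{-t^2}$ by
\begin{equation}\label{eq:defS}
S=t^2+\frac t2\,\frac{\dd}{\dd t}\ln\mG_N,\qquad u=\frac1{2t}\frac{\dd S}{\dd t}.
\end{equation}
These two functions obey a closed differential equation. At first $|u|$ is tiny, of order $e^{2N\eta(\tau)}/N$, so it reaches $1$ just after $\tc$. For even $N$ it then oscillates rapidly and stays positive. The inequality between the arithmetic and geometric means shows that $S/N^2$ leaves zero without delay, and averaging over one oscillation gives an equation for its limit. Close to $\tc$ the period is logarithmically large, which produces \eqref{eq:sing}. Sections \ref{sec:setup} and \ref{sec:PT} contain the whole proof.

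\subsection{Main results 2 \& 3: The finite ring}
Following Baik and Liu \cite{BL}, we write $\mG_{N,L}/\mG_N$ as a determinant built from two orthogonal polynomials. These polynomials obey a linear equation in time, and Gronwall's inequality bounds them (Section \ref{sec:ring}).

\subsection{Main result 4: Odd $N$}
For odd $N$ the function $u$ is negative. The same equation makes it blow up within unit time of reaching $-1$, and a pole of $u$ is a zero of the amplitude (Section \ref{sec:odd}).

\part*{Detailed statements and proofs}
\addcontentsline{toc}{part}{Detailed statements and proofs}

\section{Setup: Loschmidt echo and a differential equation}\label{sec:setup}
\subsection{The determinant}
Put $w(z)=e^{\beta(z+1/z)}$ and define the symmetric bilinear forms
\[
\langle\varphi,\chi\rangle_L=\frac1L\sum_{z^L=\omega}\varphi(z)\chi(1/z)w(z),\qquad
\langle\varphi,\chi\rangle=\oint_{|z|=1}\varphi(z)\chi(1/z)w(z)\frac{\dd z}{2\pi iz},
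\]
where $\omega=(-1)^{N+1}$. The Jordan--Wigner transformation \cite{LSM} turns the chain into free fermions with momenta $z^L=\omega$. So $\mG_{N,L}(t)$ is the Slater determinant $\det[\langle z^j,z^k\rangle_L]_{0\le j,k<N}$ at $\beta=it$. Letting $L\to\infty$ gives
\[
\mG_N(t)=D_N(it),\qquad D_n(\beta)=\det[\langle z^j,z^k\rangle]_{0\le j,k<n}.
\]

For real $\beta$, let $\Phi_n=z^n+d_nz^{n-1}+\dots$ be the monic orthogonal polynomials of $\langle\cdot,\cdot\rangle$. Set
\[
x_n=\Phi_n(0),\qquad \Phi_n^*(z)=z^n\Phi_n(1/z),\qquad h_n=\langle\Phi_n,\Phi_n\rangle=D_{n+1}/D_n ,
\]
with $x_0=D_0=1$ and $d_0=0$. Szeg\H{o}'s recurrences \cite[Ch.~XI]{Sz} are
\begin{equation}\label{eq:szego}
\Phi_n=z\Phi_{n-1}+x_n\Phi_{n-1}^*,\qquad
\Phi_n^*=x_n\Phi_n+(1-x_n^2)\Phi_{n-1}^*,\qquad h_n=(1-x_n^2)h_{n-1}.
\end{equation}
The determinant $D_n$ is entire in $\beta$, and so is $D_n\Phi_n$ by Cramer's rule. Identities proved for real $\beta$ therefore extend meromorphically to all $\beta$. The substitution $z\mapsto-z$ shows that $D_n$ and $x_n^2$ are even in $\beta$, so both are real at $\beta=it$.

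\subsection{The equation of motion}
The following is a form of the Painlev\'e equation in \cite{His,TW}, which rests on the recurrence of \cite{PS}. We include a derivation.

\begin{prop}\label{prop:ode}
Let $S,u$ be as in \eqref{eq:defS} and put $V=t\,\partial_tu/(2u)$. Then $u=x_N^2$ at $\beta=it$, and
\begin{gather}
V^2=N^2+4(1-u)(t^2-S/u),\label{eq:energy}\\
t\,\partial_tV=4S/u-4t^2u.\label{eq:force}
\end{gather}
Moreover $S(0)=0$, and $u\sim(-1)^Nt^{2N}/N!^2$ as $t\to0$. For $t>0$, the zeros of $\mG_N$ are exactly the poles of $u$.
\end{prop}

\begin{proof}
A dot denotes $\partial_\beta$. Let $\Pi$ be the orthogonal projection onto polynomials of degree less than $n$. Then
\[
\Pi(z\Phi_n)=-(1-x_n^2)x_{n+1}\Phi_{n-1}^*,\qquad \Pi(\Phi_n/z)=(1-x_n^2)\Phi_{n-1}.
\]
The first identity follows from \eqref{eq:szego}. In the second, both sides pair with $z^k$ to give $h_n\delta_{k,n-1}$, for $0\le k<n$. Now differentiate the relations $\langle\Phi_n,z^k\rangle=0$ in $\beta$, and separately integrate $\langle z\partial_z\Phi_n,z^k\rangle$ by parts. This gives
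\begin{align}
\dot\Phi_n&=-\Pi\bigl((z+1/z)\Phi_n\bigr)=(1-x_n^2)(x_{n+1}\Phi_{n-1}^*-\Phi_{n-1}),\label{eq:flow}\\
z\partial_z\Phi_n-n\Phi_n&=-\beta\,\Pi\bigl((z-1/z)\Phi_n\bigr)=\beta(1-x_n^2)(x_{n+1}\Phi_{n-1}^*+\Phi_{n-1}).\notag
\end{align}
The coefficients of $z^0$ and of $z^{n-1}$ yield, respectively,
\begin{gather}
\beta\dot x_n\mp nx_n=\pm2\beta(1-x_n^2)x_{n\pm1},\label{eq:ladder}\\
\dot d_n=(1-x_n^2)(x_{n+1}x_{n-1}-1),\qquad -d_n=\beta(1-x_n^2)(x_{n+1}x_{n-1}+1).\label{eq:sub}
\end{gather}
By \eqref{eq:szego} we also have
\begin{equation}\label{eq:hdot}
\dot h_n=2\langle z\Phi_n,\Phi_n\rangle=-2x_nx_{n+1}h_n,\qquad d_{n+1}-d_n=x_nx_{n+1}.
\end{equation}
Hence $\dot D_N/D_N=-2d_N$, and $S=-\beta^2-\beta d_N$. From \eqref{eq:sub} we get $\beta\dot S=-2\beta^2x_N^2$, which says that $u=x_N^2$. We also get
\begin{equation}\label{eq:product}
S-t^2u=\beta^2(1-u)x_{N+1}x_{N-1}.
\end{equation}
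Since $V=\beta\dot x_N/x_N$, multiplying the two equations \eqref{eq:ladder} and using \eqref{eq:product} gives \eqref{eq:energy}. Differentiating \eqref{eq:energy} and dividing by $V\not\equiv0$ gives \eqref{eq:force}.

For $n\ge1$, $x_n$ vanishes at $\beta=0$. The lower sign in \eqref{eq:ladder} then gives $x_n\sim(-\beta)^n/n!$ by induction. The last assertion follows from \eqref{eq:defS}, since $\mG_N$ is entire.
\end{proof}

\section{Dynamical quantum phase transition}\label{sec:PT}
\subsubsection*{Statement of the result}
For $\tau,s>0$ consider the cubic
\[
P(u)=u\bigl[u+4(1-u)(\tau^2u-s)\bigr]=4\tau^2u(u-a)(b-u).
\]
The bracket is negative at $u=0$ and positive at $u=1$. So $0<a<1<b$, with $ab=s/\tau^2$. Define
\[
A(\tau,s)=\int_a^b\frac{u\,\dd u}{\sqrt{P(u)}},\qquad B(\tau,s)=\int_a^b\frac{\dd u}{\sqrt{P(u)}} .
\]

\begin{thm}\label{thm:limit}
For even $N$, $\mG_N(t)>0$ for all $t\ge0$. Along even $N$, $f_N$ converges locally uniformly to $f$, where $f(\tau)=\tau^2$ for $\tau\le\tc$ and
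\[
f(\tau)=\tau^2-2\int_{\tc}^\tau\Sigma(y)\frac{\dd y}{y}\qquad\text{for }\tau>\tc .
\]
Here $\Sigma(\tau)$ is the unique positive solution of
\begin{equation}\label{eq:action}
\int_0^{\Sigma(\tau)}B(\tau,s)\,\dd s=\eta(\tau).
\end{equation}
\end{thm}
We prove this theorem and then deduce Main result \ref{m1}. The letters $C,c$ denote positive constants independent of $N$ and $L$.

\subsection{The first phase}
This step applies to both parities.

\begin{lem}\label{lem:first}
\begin{itemize}
\item[(i)] On any interval $(0,t_0]$ where $-\infty<u\le1$, we have $V\ge N$ and $0<S/u\le t^2/(N+1)$.
\item[(ii)] There is a first time $t_*$ at which $|u|=1$. For $0<t\le t_*$,
\begin{equation}\label{eq:wkb}
\Bigl|\tfrac12\ln|u|-N\eta(\tau)-\ln\frac{N^N}{e^NN!}\Bigr|\le3\tau^2,\qquad |\ln\mG_N(t)+t^2|\le\tau^2 .
\end{equation}
\item[(iii)] For every $N$ we have $t_*>N\tc$. As $N\to\infty$, $t_*=N\tc+\frac{\tc}{2\kappa}\ln N+O(1)$.
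\end{itemize}
\end{lem}

\begin{proof}
(i) We have $V(0)=N$ and $S=\int_0^t2y\,u(y)\,\dd y$. As long as $V>0$, $|u|$ increases, so $0<S/u\le t^2$ and \eqref{eq:energy} gives $V\ge N$. By continuity this persists on the whole interval. Hence $|u|/t^{2N}$ is nondecreasing, which improves the bound to $S/u\le t^2/(N+1)$.

(ii) By (i), $|u|\ge t^{2N}/N!^2$ as long as $|u|\le1$, so $t_*$ exists. For $t\le t_*$, (i) and \eqref{eq:energy} give
\[
\bigl|V-\sqrt{N^2+4t^2}\bigr|\le\frac{|V^2-N^2-4t^2|}{2N}\le\frac{2t^2|u|}N+\frac{4t^2}{N^2}.
\]
The integral of the right side against $\dd t/t$ is $|S|/N+2\tau^2\le3\tau^2$. The difference on the left is $t\partial_t$ of $\frac12\ln|u|-N\eta(t/N)$. This function tends to $\ln(N^N/(e^NN!))$ as $t\to0$, because $\eta(\tau)=1+\ln\tau+o(1)$. That proves the first bound. The second is
\[
|\ln\mG_N+t^2|=2\int_0^t|S(y)|\frac{\dd y}y\le\frac{|S(t)|}{N+1}\le\tau^2 .
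\]

(iii) Since $N^N/(e^NN!)\le1/e$ and $3\tc^2<1$, \eqref{eq:wkb} excludes $t_*\le N\tc$. Since $\eta(1)>0$, \eqref{eq:wkb} and Stirling's formula force $t_*<N$ for large $N$. They then give $N\eta(t_*/N)=\frac12\ln N+O(1)$. Finally, $\eta$ is increasing and $\eta'(\tc)=\kappa/\tc$.
\end{proof}

In particular, for every $N$,
\begin{equation}\label{eq:gauss}
|f_N(\tau)-\tau^2|\le\tau^2/N^2\qquad(0\le\tau\le\tc).
\end{equation}

\subsection{Crossing the critical time}
For the rest of this section $N$ is even. Put $\sigma=S/N^2$ and $v=V/N$, and let a prime denote $\dd/\dd\tau$. Proposition \ref{prop:ode} becomes
\begin{gather}
\sigma'=2\tau u,\qquad \frac{\tau}{N}u'=2uv,\qquad \frac\tau Nv'=\frac{4\sigma}u-4\tau^2u,\label{eq:system}\\
v^2+4\tau^2u+\frac{4\sigma}u=1+4\tau^2+4\sigma,\label{eq:shell}
\end{gather}
and \eqref{eq:defS} gives $f_N'=2\tau-2\sigma/\tau$. We work on $[\tc,T]$ for an arbitrary $T\ge1$. Constants may depend on $T$.

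\subsubsection*{Compactness}
By Lemma \ref{lem:first}, $u>0$ and $0<\sigma\le1/N$ at $\tc$. As long as $0<u<\infty$, $\sigma$ increases and the three terms on the left of \eqref{eq:shell} are nonnegative. Thus $2\tau\sigma'\le1+4\tau^2+4\sigma$. Gronwall's inequality and \eqref{eq:shell} give
\begin{equation}\label{eq:bounds}
\sigma,\ u,\ |v|\le C,\qquad u\ge c\,\sigma(\tc)>0 .
\end{equation}
So $u$ reaches neither a zero nor a pole, and \eqref{eq:bounds} holds on all of $[\tc,T]$. This proves that $\mG_N>0$.

The functions $\sigma$ are Lipschitz uniformly in $N$, so they form a precompact family. Let $\Sigma$ be the uniform limit of any convergent subsequence. Then $\Sigma(\tc)=0$. It remains to show that $\Sigma$ is positive and solves \eqref{eq:action} for $\tau>\tc$.

\subsubsection*{The limit leaves zero at once}
Put $R=\sigma+v/(4N)$. By \eqref{eq:system},
\begin{equation}\label{eq:amgm}
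R'=\tau u+\frac{\sigma}{\tau u}\ge2\sqrt\sigma .
\end{equation}
Let $N$ be large and $\tau_*=t_*/N$. We have $u(\tau_*)=1$ and $|u'|\le CN$. So $u\ge\frac12$ on an interval of length $c/N$ ending at $\tau_*$, and $\sigma(\tau_*)\ge c/N$. Since $v(\tau_*)>0$ and $|v|\le C$, it follows that $0<R\le C\sigma$ on $[\tau_*,T]$. There \eqref{eq:amgm} gives $(\sqrt R)'\ge c$. As $R-\sigma\to0$ and $\tau_*\to\tc$, we obtain
\[
\Sigma(\tau)\ge c^2(\tau-\tc)^2>0\qquad(\tc<\tau\le T).
\]

\subsection{The second phase}
\subsubsection*{Averaging}
Fix $\tau_0\in(\tc,T)$ and put $s_0=\Sigma(\tau_0)>0$. Use the fast time $\xi=N\ln\tau$. Freezing $(\tau,\sigma)$ at $(\tau_0,s_0)$ in \eqref{eq:system} gives the planar system
\[
\frac{\dd u}{\dd\xi}=2uv,\qquad\frac{\dd v}{\dd\xi}=\frac{4s_0}u-4\tau_0^2u .
\]
It preserves the frozen relation \eqref{eq:shell}. For $u>0$ that relation is the closed curve $(uv)^2=P(u)$, $a\le u\le b$. The only equilibrium with $u>0$ is $(\sqrt{ab},0)$, which is not on the curve. So the curve is a single periodic orbit. Since $\dd\xi=|\dd u|/(2\sqrt P)$, its period is $B=B(\tau_0,s_0)$, and the integral of $u$ over a period is $A=A(\tau_0,s_0)$.

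Let $|\tau-\tau_0|\le\epsilon$ and let $N$ be large in the subsequence. Then $(\tau,\sigma)$ is within $O(\epsilon)$ of $(\tau_0,s_0)$. By \eqref{eq:shell}, the true solution $(u,v)$ lies close to this compact orbit, and the true vector field is close to the frozen one. By continuous dependence of solutions, the mean of $u$ over every $\xi$-interval of length $B$ in this range is $A/B+o(1)$, uniformly, as $N\to\infty$ and then $\epsilon\to0$.

Cut the interval between $\tau_0$ and $\tau_0\pm\epsilon$ into such pieces and one remainder of $\tau$-length $O(1/N)$. Integrating $\sigma'=2\tau u$ gives $\Sigma(\tau_0\pm\epsilon)-\Sigma(\tau_0)=\pm\epsilon\,(2\tau_0A/B+o(1))$. Therefore
\begin{equation}\label{eq:avg}
\Sigma'=2\tau\,\frac{A(\tau,\Sigma)}{B(\tau,\Sigma)}\qquad(\tau>\tc).
\end{equation}

\subsubsection*{Integrating the averaged equation}
Write $A$ and $B$ as half the integrals around a contour enclosing $[a,b]$ but not $0$. This shows that they are analytic for $\tau,s>0$. The identity $\partial_\tau P+2\tau u\,\partial_sP=0$ then gives $\partial_\tau B+2\tau\,\partial_sA=0$. So the form $B\,\dd s-2\tau A\,\dd\tau$ is closed. By \eqref{eq:avg}, each of its primitives
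\[
W_\epsilon(\tau,s)=\int_\epsilon^sB(\tau,y)\,\dd y-\int_{\tc}^\tau2yA(y,\epsilon)\,\dd y,\qquad\epsilon>0,
\]
is constant along the graph of $\Sigma$ over $\tau>\tc$.

To let $\epsilon\to0$, substitute $u=b-(b-a)\sin^2\phi$. In terms of the complete elliptic integrals,
\[
B=\frac{K(k)}{\tau\sqrt b},\qquad A=\frac{\sqrt b\,E(k)}\tau,\qquad \nu:=1-k^2=\frac ab=\frac s{\tau^2b^2}.
\]
We use the classical expansions \cite[\S19.12]{DLMF}
\[
K=K_0(\nu)+K_1(\nu)\ln(1/\nu),\qquad E=E_0(\nu)+E_1(\nu)\,\nu\ln\nu ,
\]
whose coefficients are analytic at $\nu=0$, with $K_1(0)=\frac12$ and $E_0(0)=1$. The root $b$ is analytic at $s=0$, where it equals $1+1/(4\tau^2)$. Hence
\begin{equation}\label{eq:AB}
\begin{aligned}
B&=B_0+B_1\ln(1/s),&\qquad B_1(\tau,0)&=(1+4\tau^2)^{-1/2},\\
2\tau A&=A_0+A_1\,s\ln s,& A_0(\tau,0)&=\eta'(\tau),
\end{aligned}
\end{equation}
with $A_j,B_j$ analytic in $(\tau,s)$ near the half-line $\tau>0$, $s=0$.

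It follows that $W_\epsilon\to\int_0^sB(\tau,y)\,\dd y-\eta(\tau)$. This limit is also constant along the graph of $\Sigma$, and letting $\tau\downarrow\tc$ shows that the constant is zero. This is \eqref{eq:action}. As $B>0$, that equation has at most one solution, so $\sigma\to\Sigma$ along all even $N$. Integrating $f_N'=2\tau-2\sigma/\tau$ and using \eqref{eq:gauss} proves Theorem \ref{thm:limit}.\qed

\subsection{Dynamical free energy}
\begin{proof}[Proof of Main result \ref{m1}]
For $\tau>\tc$, $\Sigma$ solves the analytic equation \eqref{eq:avg}, so $f$ is analytic there. Let $\delta=\tau-\tc\downarrow0$ and $\Lambda=\ln(1/\delta)$. By \eqref{eq:action} and \eqref{eq:AB}, $\Sigma\ln(1/\Sigma)\sim\kappa^2\delta/\tc$. Thus $\ln(1/\Sigma)\sim\Lambda$, and with \eqref{eq:avg} we get
\[
\Sigma\sim\frac{\kappa^2\delta}{\tc\Lambda},\qquad B\sim\frac\Lambda\kappa,\qquad\Sigma'\sim\frac{\kappa^2}{\tc\Lambda}.
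\]
Along the graph of $\Sigma$, \eqref{eq:AB} gives $(2\tau A)'=O(1)$ and $B'=-B_1\Sigma'/\Sigma+O(\Lambda)\sim-1/(\kappa\delta)$. Differentiating \eqref{eq:avg}, we find
\[
\Sigma''\sim\frac{\kappa^2}{\tc\,\delta\Lambda^2}.
\]
Now $f'=2\tau-2\Sigma/\tau$. Both $\Sigma$ and $\Sigma'$ tend to zero at $\tc$, so $f$ is $C^2$. The asymptotics of $\Sigma'$ and $\Sigma''$ give \eqref{eq:sing}.
\end{proof}

\subsubsection*{Relation with earlier works}
We know of no earlier complete proof of Main result \ref{m1}. An implicit elliptic equation for $f'$ in the second phase was obtained in \cite{Bez} from a formal Coulomb gas saddle point. That paper also infers $\tc$ from an exact recursion.

The closest rigorous results concern the polynomials orthogonal for $e^{in\lambda x}$ on $[-1,1]$ \cite{Dea,CS,BCD}, where the same critical constant appears up to scaling. They use Riemann--Hilbert steepest descent, which in the second phase needs the trajectories of a quadratic differential and a genus one parametrix. Non-vanishing of the corresponding determinants of even size is proved in \cite{CDHI}. None of these results is used here.

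Ahmed and Dunne \cite{AD} used the Painlev\'e equation to derive large $N$ expansions at real $\beta$. Averaging and adiabatic invariants are classical \cite{Arn}, and the elliptic description of Painlev\'e functions goes back to Boutroux \cite{Bou}. Averaging alone cannot tell when $\Sigma$ leaves zero, because the period is infinite there. Lemma \ref{lem:first} and inequality \eqref{eq:amgm} supply that step.

\section{Dynamical quantum phase transition on a finite ring}\label{sec:ring}
\subsubsection*{Statement of the result}
\begin{prop}\label{prop:ring}
Let $N$ be large and $L>N$. Suppose that $\tau\le\tc$, or that $N$ is even and $\tau\le1$. Then $|\mG_{N,L}(t)/\mG_N(t)-1|\le e^\Delta-1$, where
\[
\Delta=CN^2\exp\bigl[-\kappa(L-N-t/\tc)+C(t-N\tc)_+\bigr].
\]
\end{prop}

Put $r=e^{-\kappa}$, and let $\Gamma$ be the union of the circles $|z|=r$ and $|z|=1/r$. The equation $\eta(\tc)=0$ gives $r+1/r=\kappa/\tc$. Define
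\[
\Psi=\frac{\Phi_{N-1}^*}{h_{N-1}}=\frac{\Phi_N^*-x_N\Phi_N}{h_N},\qquad g(z)=|z|^{-N/2}|w(z)|^{1/2}.
\]

\subsection{Growth of the orthogonal polynomials}
\begin{lem}\label{lem:growth}
Under the hypotheses of Proposition \ref{prop:ring}, for $z$ within distance $1/N$ of $\Gamma$,
\[
g(z)\bigl(|\Phi_N(z)|+|\Psi(z)|\bigr)\le M:=C\exp\bigl[\tfrac\kappa2(N+t/\tc)+C(t-N\tc)_+\bigr].
\]
\end{lem}

\begin{proof}
Write $x=x_N$, $p=(p_0,p_1)=h_N(1,x_{N+1})$ and $q=(q_0,q_1)=(1,x_{N-1})/h_{N-1}$. Like $\Phi_N$ and $\Psi$, these become entire in $\beta$ after multiplication by $D_N$. So they are regular at the times considered. Differentiating $h_N\Psi=\Phi_N^*-x\Phi_N$ with \eqref{eq:flow}, \eqref{eq:ladder} and \eqref{eq:hdot} gives
\[
h_{N-1}\dot\Psi=x_{N-1}\Phi_N+x\Phi_{N-1}-z\Phi_{N-1}^* .
\]
Eliminate $\Phi_{N-1}$ here and in \eqref{eq:flow} by \eqref{eq:szego}. The vector $Y=z^{-N/2}w^{1/2}(\Phi_N,\Psi)^{\mathsf T}$ then satisfies
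\begin{equation}\label{eq:lax}
\dot Y=\left[\frac{z-1/z}2\begin{pmatrix}1&0\\0&-1\end{pmatrix}
+\begin{pmatrix}x^2/z&p_1+xp_0/z\\ q_1+xq_0/z&-x^2/z\end{pmatrix}\right]Y,
\qquad Y(0)=\begin{pmatrix}z^{N/2}\\z^{-N/2}\end{pmatrix}.
\end{equation}

First let $t\le N\tc$. For large $N$, Lemma \ref{lem:first}(iii) shows that $t<t_*$ for each of the sizes $n=N-1,N,N+1$. So $h_{N-1}$ and $h_N$ lie between two positive constants, by \eqref{eq:wkb}. Also $|x_n|\le1$ and $|x_n|/t^n$ is nondecreasing, so $\int_0^t|x_n|\le t/(n+1)\le1$. Hence the norm of the second matrix in \eqref{eq:lax} has a bounded time integral. The first term has norm at most $\kappa/(2\tc)+O(1/N)$, and $|Y(0)|\le Ce^{\kappa N/2}$. Gronwall's inequality gives the claim.

Now let $N$ be even and $N\tc\le t\le N$. By \eqref{eq:ladder} and \eqref{eq:hdot},
\[
\dot p_0=-2xp_1,\qquad \dot p_1=-2xp_0-(N+1)p_1/\beta .
\]
These coefficients are bounded, by \eqref{eq:bounds}. So the Euclidean norm $\lambda=|p|$ satisfies $|\partial_t\lambda|\le C\lambda$, and $c\le\lambda\le C$ at $t=N\tc$. By \eqref{eq:ladder} and \eqref{eq:product},
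\[
p_0q_0=1-u,\quad p_1q_0=\frac{x(V-N)}{2\beta},\quad p_0q_1=-\frac{x(V+N)}{2\beta},\quad p_1q_1=u-\frac S{t^2}.
\]
All four products are bounded, so $|q|\le C/\lambda$. Thus $(Y_1,\lambda Y_2)$ solves a linear system with bounded coefficients. Both this vector and $1/\lambda$ grow by at most a factor $e^{C(t-N\tc)}$, which proves the claim.
\end{proof}

\subsection{Comparison with the infinite chain}
\begin{proof}[Proof of Proposition \ref{prop:ring}]
We first repeat the argument for the identity of Baik and Liu \cite[Theorem 1.1]{BL}, since our weight is complex. If $F=\sum_jF_jz^j$ is holomorphic for $z\ne0$, then
\[
\frac1L\sum_{z^L=\omega}F(z)=\sum_{j\in\mathbb Z}\omega^jF_{jL}=F_0+\int_\Gamma F\,\dd\mu,\qquad
\dd\mu=\sum_{j\ge1}\omega^j\zeta^{\pm jL}\frac{\dd\zeta}{2\pi i\zeta}\quad\text{on }|\zeta|=r^{\pm1}.
\]
The total variation of $\mu$ is at most $Cr^L$. By the Christoffel--Darboux formula \cite[Ch.~XI]{Sz}, the reproducing kernel for polynomials of degree less than $N$ is
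\[
\mathcal K(z,\zeta)=\sum_{n<N}\frac{\Phi_n(z)\Phi_n(1/\zeta)}{h_n}
=\zeta^{1-N}\,\frac{\Psi(z)\Phi_N(\zeta)-\Phi_N(z)\Psi(\zeta)}{\zeta-z}.
\]
On such polynomials we therefore have $\langle\varphi,\chi\rangle_L=\langle\varphi+\mathcal R\varphi,\chi\rangle$, where
\[
\mathcal R\varphi(z)=\int_\Gamma\mathcal K(z,\zeta)\varphi(\zeta)w(\zeta)\,\dd\mu(\zeta).
\]
Hence $\mG_{N,L}/\mG_N=\det(1+\mathcal R)$.

Use the norm $\|\varphi\|=\max_\Gamma g|\varphi|$. For $z,\zeta\in\Gamma$, Lemma \ref{lem:growth} gives
\[
\frac{g(z)\,|\mathcal K(z,\zeta)w(\zeta)|}{g(\zeta)}
=|\zeta|\,g(z)g(\zeta)\left|\frac{\Psi(z)\Phi_N(\zeta)-\Phi_N(z)\Psi(\zeta)}{\zeta-z}\right|\le CNM^2 .
\]
This is immediate if $|z-\zeta|\ge1/N$. It extends to $|z-\zeta|<1/N$ by the maximum principle on that disc, where $g$ is the modulus of a holomorphic function. So $\|\mathcal R\|\le CNM^2r^L$. The $N$ eigenvalues of $\mathcal R$ obey the same bound, and $|\det(1+\mathcal R)-1|\le e^{N\|\mathcal R\|}-1$.
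\end{proof}

\begin{proof}[Proof of Main result \ref{m2}]
If $\ell>2$, the exponent in $\Delta$ is at most $-cN$ on $[0,\tc+\varepsilon]$, for small $\varepsilon$ and large $N$. So $f_{N,L}-f_N\to0$ uniformly there, and Main result \ref{m1} applies.

If $\ell<2$, flip all the spins. This preserves $H_{\mathrm{XY}}$ and maps $|\psi_0\rangle$ to a translate of the state with $L-N$ flipped spins. Thus $\mG_{N,L}=\mG_{L-N,L}$, that is,
\[
f_{N,L}(\tau)=\Bigl(\frac{L-N}N\Bigr)^2f_{L-N,L}\Bigl(\frac{N\tau}{L-N}\Bigr).
\]
Since $L-N$ is even and $L/(L-N)\to\ell/(\ell-1)>2$, the first case applies.
\end{proof}

\begin{proof}[Proof of Main result \ref{m3}]
For large $N\le L-N$, we have $\Delta\le C(L-N)^2e^{-\kappa(1-\tau/\tc)(L-N)}$, which suffices. For each of the finitely many remaining $N$, $\mG_N(N\tau)>0$ by Lemma \ref{lem:first}. The kernel $\mathcal K$ does not depend on $L$, so $\|\mathcal R\|=O(r^L)$.
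\end{proof}

\section{Odd $N$ and the quantum speed limit}\label{sec:odd}
\begin{proof}[Proof of Main result \ref{m4}]
The convergence on $[0,\tc]$ is \eqref{eq:gauss}. For odd $N$, $u$ starts negative. By Lemma \ref{lem:first}(i), it keeps decreasing until its first pole, and the bounds of that lemma hold throughout. Then \eqref{eq:energy} gives
\[
V^2\ge4|u|\,t^2\frac N{N+1}\ge t^2|u| .
\]
So $y=|u|^{1/2}$ satisfies $\partial_ty=Vy/t\ge y^2$, with $y(t_*)=1$. The first pole of $u$ therefore lies in $(t_*,t_*+1]$. It is the first zero of $\mG_N$, and Lemma \ref{lem:first}(iii) gives its asymptotic position.
\end{proof}

\section{Discussion}
On the infinite chain, the transition follows from the single relation \eqref{eq:energy}. Its linear regime fixes the critical time. The sign $(-1)^N$ of $u$ decides between oscillation and blow-up. In the even case, the logarithmic growth of the period fixes the form of the singularity.

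Besides the cases excluded from Main result \ref{m2}, we have not treated the further topics of \cite{PST}: the absorbing boundary, impurities in the initial state, and the growth of $f$ at late times. The half-filled ring $\ell=2$ seems the most interesting remaining case. There the two blocks of spins become critical together, and the estimate of Proposition \ref{prop:ring} does not reach past $\tc$.

\end{document}
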